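# How Rare Are Nonindexable Restless Bandits? Matching Bounds for Dense Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations in Niño-Mora (2007) indicate that a random restless bandit with dense transition matrices is nearly always indexable, and increasingly so as the number of states $n$ grows or the discount factor $\beta$ falls. This paper finds the asymptotic law behind these observations, for discrete-time bandits with unit active work, independent Uniform$[0,1]$ active rewards and zero passive rewards. (i) When the transition rows are scaled vectors of independent uniform entries, as in those simulations, the $n$th root of the probability of nonindexability is within constant factors of
$$\frac1{n^2}+\frac{(\beta-\varphi)_+^3}{\sqrt n+(1-\beta)n},\qquad \varphi=\frac{\sqrt5-1}2,$$
for large $n$, uniformly over $\beta\le1$ bounded below by a constant exceeding $1/2$. The decay is therefore superexponential, with phase transitions at $\varphi$ and at the average criterion $\beta=1$. (ii) When the rows are independent and uniform on the simplex, the probability is $(1-1/(2\beta))^{2n+o(n)}$ for each fixed $\beta\in(1/2,1]$. Failure of PCL-indexability obeys both laws. Failure of GCL-indexability obeys the first, but is exponentially more likely than the second.

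*Key words:* restless bandits; indexability; Whittle index; marginal work; partial conservation laws; random Markov decision processes; large deviations

## 1. Introduction

The index of Whittle (1988), and its extension as a *marginal productivity index*, exist only for *indexable* restless bandits. Two tractable subclasses were introduced in Niño-Mora (2001, 2002): the *PCL-indexable* bandits, which satisfy partial conservation laws, and the smaller class of *GCL-indexable* bandits, which satisfy generalized conservation laws.

To gauge the sizes of these classes, Niño-Mora (2007, Sec. 7.1, Table 9) tested samples of $10^7$ random bandits with $3\le n\le7$ states. Their transition matrices were obtained by scaling matrices of uniform entries. Failures of indexability and of PCL-indexability became scarcer as $n$ grew and as $\beta$ fell, and none occurred for $\beta\le0.6$. Gast, Gaujal and Khun (2023) summarize the nonindexability counts as a frequency close to $10^{-n}$, and extend the experiment to larger and to banded matrices. Further numerical evidence appears in Gast, Gaujal and Yan (2020).

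The closest theoretical result we know is due to Akbarzadeh and Mahajan (2022, Prop. 2). They prove indexability when $\beta<1/2$, and also when the two transition rows of each state are within total variation distance $(1-\beta)/\beta$. Two long scaled-uniform rows are typically at distance about $1/3$, so the latter condition does not reach beyond $\beta=3/4$.

We ask how the failure probabilities depend jointly on $n$ and $\beta$, and in particular whether some discount factors are critical. We answer for discrete-time bandits with unit active work, independent Uniform$[0,1]$ active rewards and zero passive rewards. The contributions are as follows.

(i) For scaled-uniform rows, Theorem 4.7 determines all three failure probabilities up to a factor $e^{O(n)}$, uniformly over $\beta\in[\beta_0,1]$ for any $\beta_0>1/2$. For fixed $\beta$, each of them equals
$$
\begin{cases}
n^{-2n}\,e^{O(n)} & \text{if } 1/2<\beta\le\varphi,\\
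n^{-n}\,e^{O(n)} & \text{if } \varphi<\beta<1,\\
n^{-n/2}\,e^{O(n)} & \text{if } \beta=1,
\end{cases}
\qquad \varphi\triangleq\frac{\sqrt5-1}{2}=0.618\ldots
$$
The two transitions begin at distances of order $n^{-1/3}$ above $\varphi$ and $n^{-1/2}$ below $1$. In particular, the apparent $10^{-n}$ law does not persist at any discount factor.

(ii) For symmetric Dirichlet rows with fixed parameter $\theta>0$, and fixed $\beta\in(1/2,1]$, Theorem 5.4 shows that indexability and PCL-indexability each fail with probability $(1-1/(2\beta))^{2\theta n+o(n)}$. GCL-indexability fails exponentially more often. For example, taking $\theta=\beta=1$, the nonindexable average-reward bandits fill a fraction $4^{-n+o(n)}$ of the volume of our parameter space.

The three regimes in (i) have a simple interpretation. Failure requires a nonpositive marginal work measure, and forcing a scaled-uniform row to concentrate on one state costs about $n^{-n}$. With two such rows, marginal work can be driven down to $1-\beta/(1-\beta)$. With one, it can be driven down to $1-\beta-\beta^2$. With none, it can be driven down to $1-\beta$, less a fluctuation of order $n^{-1/2}$. The upper bounds show that no cheaper mechanism exists.

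Section 2 fixes the model. Section 3 relates nonindexability to negative marginal work. Sections 4 and 5 treat the scaled-uniform and the Dirichlet ensembles, respectively.

## 2. Indexation for Random Restless Bandits

### 2.1 Marginal Measures and Indexability

A bandit has state space $N=\{1,\dots,n\}$ and passive and active transition matrices $P^0$ and $P^1$, with positive entries. The active action in state $i$ earns $r_i$ and expends one unit of work, paid at wage $\nu$. The passive action earns and expends nothing. The discount factor is $\beta\in(0,1]$, where $\beta=1$ stands for the average criterion.

By a *row* we mean one of the $2n$ probability vectors $P^a_i$. For a row vector $p$ we write $pv=\sum_lp_lv_l$ and $p(A)=\sum_{l\in A}p_l$. For $v\in\mathbb R^N$, let $\bar v$ be the mean of its coordinates and let $\operatorname{sp}(v)=\max v-\min v$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$.

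Call the bandit *$R$-mixing* if
$$\beta\max_{A\subseteq N}\{p(A)-p'(A)\}\le1-1/R\quad\text{for any two rows }p,p'.$$
By positivity this holds for some $R\ge1$. For $\beta<1$ it holds with $R=1/(1-\beta)$.

For an active set $S\subseteq N$, let $P^S$ have rows $P^1_l$ for $l\in S$ and $P^0_l$ for $l\in S^c$. In an $R$-mixing bandit, the map $v\mapsto b+\beta P^Sv$ contracts the seminorm $\operatorname{sp}$ by the factor $1-1/R$, and so does the Bellman operator. Hence the equation
$$v=b+\beta P^Sv+\lambda\mathbf 1,\qquad \lambda\in\mathbb R, \tag{1}$$
determines a vector $v=G^Sb$ up to an additive constant, and
$$\operatorname{sp}(G^Sb)\le R\operatorname{sp}(b),\qquad b\in\mathbb R^N. \tag{2}$$
Up to a constant, $G^Sb$ is the discounted value of the reward vector $b$ if $\beta<1$, and its bias if $\beta=1$.

Put $g^S=G^S\mathbf 1_S$ and $f^S=G^S(r\mathbf 1_S)$, where $r\mathbf 1_S$ is the coordinatewise product. The *marginal work* and *marginal reward* measures of Niño-Mora (2007, Sec. 2.4) are
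$$w_i^S=1+\beta(P^1_i-P^0_i)g^S,\qquad d_i^S=r_i+\beta(P^1_i-P^0_i)f^S .$$
Note that $w_i^\emptyset=w_i^N=1$.

Write $\Delta_i^S(\nu)=d_i^S-\nu w_i^S$. The set $S$ is optimal at wage $\nu$ iff $\Delta^S_l(\nu)\ge0$ on $S$ and $\Delta^S_l(\nu)\le0$ on $S^c$. In that case $f^S-\nu g^S$ solves the Bellman equations up to a constant. Thus $\Delta_i(\nu)\triangleq\Delta_i^S(\nu)$ does not depend on which optimal set is used.

**Definition 2.1** The bandit is

(a) *indexable* if there are numbers $\nu_i^*$ such that $\Delta_i(\nu)\ge0\iff\nu\le\nu_i^*$;

(b) *PCL-indexable* if some monotonically connected set system $(N,\mathscr F)$, in the sense of Niño-Mora (2007, Def. 5.1), contains an optimal set for every wage and has $w_i^S>0$ for all $S\in\mathscr F$ and $i\in N$;

(c) *GCL-indexable* if $w_i^S>0$ for all $S\subseteq N$ and $i\in N$.

We need to know only that $2^N$ and all maximal chains of subsets are monotonically connected. Thus (c) implies (b). Also (b) implies (a), since it makes each $\Delta_i$ a continuous piecewise linear function with negative slopes.

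### 2.2 Two Ensembles

Let $X$ be a $2n\times n$ matrix with i.i.d. positive entries. Each *raw row* $x$ of $X$, with *row sum* $T=x(N)$, yields one transition row $x/T$. In the *scaled-uniform ensemble* the entries are Uniform$[0,1]$. In the *Dirichlet$(\theta)$ ensemble* they are Gamma$(\theta,1)$, so that $\theta=1$ gives rows that are uniform on the simplex.

In both ensembles the $r_i$ are i.i.d. Uniform$[0,1]$ and independent of $X$. This is the reward law of Niño-Mora (2007, Sec. 7.2). We denote the probabilities that properties (a), (b) and (c) fail by
$$F^{\rm I}_n\le F^{\rm PCL}_n\le F^{\rm GCL}_n .$$
Throughout, $n$ is sufficiently large, and $c,C$ are positive constants independent of $n$ that may change from line to line.

## 3. Nonindexability and Negative Marginal Work

### 3.1 Necessary Conditions for Failure

**Lemma 3.1** *If the bandit is not PCL-indexable, then $w_i^S\le0$ for some state $i$ and some set $S$ that is optimal at some wage.*

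*Proof.* Suppose otherwise. The optimality ranges of the active sets are finitely many closed intervals covering $\mathbb R$. Hence each $\Delta_i$ is continuous and piecewise linear with negative slopes, and it has a unique zero. Order the states by decreasing zeros. The initial segments of this ordering form a maximal chain. Each of them is optimal at some wage, and at every wage one of them is optimal. So the bandit is PCL-indexable. □

**Lemma 3.2** *Suppose $w_i^S\le0$. Let $j$ maximize and $j'$ minimize $g=g^S$. Then $i,j,j'$ are distinct, and*
$$\beta(P^0_i-P^1_i)g\ge1,\qquad \beta(P^S_j-P^S_{j'})g\ge\operatorname{sp}(g)-1. \tag{3}$$

*Proof.* The first inequality is the hypothesis, and it shows that $g$ is not constant. The second follows by subtracting coordinates $j$ and $j'$ of (1). These two coordinates also give $\lambda\le(1-\beta)g_{j'}$ and $1+\lambda\ge(1-\beta)g_j$.

Now $g_i$ equals either $1+\lambda+\beta P^1_ig$ or $\lambda+\beta P_i^0g$. Since rows are positive,
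$$g_{j'}<1+\lambda+\beta P^1_ig\le\lambda+\beta P^0_ig<g_j. \qquad\square$$

Adding the inequalities in (3) gives $\operatorname{sp}(g)<2\beta\operatorname{sp}(g)$. So all three failure probabilities vanish for $\beta\le1/2$, in agreement with Akbarzadeh and Mahajan (2022). We assume $\beta>1/2$ from now on.

### 3.2 Sufficient Conditions for Failure

The next lemma converts negative marginal work into nonindexability. The transition matrices are fixed, and only the rewards are random.

**Lemma 3.3** *Suppose that $S$ satisfies (2), that $w_l^S\ge1/2$ for $l\in S$, and that $w_i^S<0$ for some $i\notin S$. For every $\varepsilon\in(0,1/2)$, the bandit is nonindexable with probability at least*
$$|w_i^S|\,\Big(\frac{\varepsilon}{24R^2}\Big)^{|S|+1}(1-2\varepsilon)^n .$$

*Proof.* Put $a=1-\varepsilon$, $\eta=\varepsilon/(6R)$ and $J=(a-2\eta,a-\eta)$. Require that
$$r_l\in[a,a+\eta/(4R)]\quad(l\in S),\qquad r_l\le1-2\varepsilon\quad(l\notin S\cup\{i\}).$$
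For $\nu\in J$, (2) gives $\operatorname{sp}(f^S-\nu g^S)\le3R\eta$ and $\operatorname{sp}(f^S-ag^S)\le\eta/4$. Therefore
$$\Delta_l^S(\nu)\ge(a-\nu)w_l^S-\eta/4>0\quad(l\in S),\qquad \Delta_l^S(\nu)\le-\varepsilon+5R\eta<0\quad(l\notin S\cup\{i\}).$$

Further, $\Delta^S_i(\nu)=r_i-h(\nu)$, where $h$ is affine with slope $w_i^S$ and does not depend on $r_i$. On $J$ we have $|h-a|\le5R\eta<\varepsilon$. So $h(J)$ is a subinterval of $(0,1)$ of length $\eta|w_i^S|$.

Suppose $r_i=h(\nu_0)$ with $\nu_0\in J$. Then $S$ is optimal at $\nu_0$ and at every smaller $\nu\in J$, and $\Delta_i(\nu)<0=\Delta_i(\nu_0)$ for such $\nu$. This violates indexability. Multiplying the probabilities of the requirements gives the bound. □

We will produce negative marginal work by distorting two rows.

**Lemma 3.4** *Let the bandit be $R$-mixing. Take $i\notin S$ and $j\in S$, and put $S'=S\setminus\{j\}$, $p=P^0_i$ and $q=P^1_j$. Suppose that every other row gives mass at most $\varepsilon$ to $S\cup\{i\}$. If $\varepsilon$ is small enough in terms of $R$, then $w_l^S\ge1/2$ for $l\in S$, and*
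$$w_i^S\le1-\beta p(S')-\beta p_j\,\frac{1+\beta q(S')}{1-\beta q_j}+C\varepsilon, \tag{4}$$
*where $C$ depends only on $R$.*

*Proof.* Call the other rows *ordinary*, and let $B=N\setminus(S\cup\{i\})$. Normalize $g=g^S$ by $\min_Bg=0$, so that $|g_l|\le R$ for all $l$. Put $\omega=\max_Bg$.

Replacing $g$ by $g\mathbf 1_B$ changes its mean under an ordinary row by at most $\varepsilon R$. Comparing two states of $B$ in (1) therefore gives $\omega\le(1-1/R)\omega+2\varepsilon R$, so $\omega=O(\varepsilon)$. It follows that $p'g=O(\varepsilon)$ for every ordinary row $p'$, that $\lambda=O(\varepsilon)$, and that $g=1+O(\varepsilon)$ on $S'$.

By mixing and comparison with an ordinary row, both $\beta p(\{i,j\})$ and $\beta q(\{i,j\})$ are at most $1-1/(2R)$. Only $g_i$ and $g_j$ can be negative. So if $\mu=\min g<0$, then $\mu\ge\lambda+(1-1/(2R))\mu$. In all cases, then, $g\ge-O(\varepsilon)$.

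This gives $w_l^S\ge1-O(\varepsilon)$ for $l\in S$, as well as
$$(1-\beta q_j)g_j\ge1+\beta q(S')-O(\varepsilon),\qquad w_i^S\le1-\beta p(S')-\beta p_jg_j+O(\varepsilon).$$
Since $1-\beta q_j\ge1/(2R)$, (4) follows. □

## 4. The Scaled-Uniform Ensemble

In this section constants do not depend on $\beta$. We write
$$\delta=(\beta-\varphi)_+,\qquad L=\min\{\sqrt n,\ 1/(1-\beta)\},$$
with $L=\sqrt n$ when $\beta=1$.

### 4.1 Row Sums and a Smoothing Inequality

The volume formula for a simplex shows that, for a raw row $x$, a set $A\subseteq N$ and weights $c_l>0$,
$$\mathbb P\Big\{\sum_{l\in A}c_lx_l\le z\Big\}\le\frac{z^{|A|}}{|A|!\,\prod_{l\in A}c_l}. \tag{5}$$

Let $Y$ be obtained by subtracting $1/2$ from each entry of $X$, and let $Z=1+\|Y\|/\sqrt n$. When up to three rows have been singled out, $Z'$ denotes the same quantity with those rows of $Y$ deleted. It is independent of those rows.

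**Lemma 4.1** *We have $Z'\le Z\le2Z'$, $\ \mathbb P\{Z>1+z\}\le9^{3n}e^{-z^2n/2}$ for $z>0$, and $\mathbb E Z^{4n}\le C^n$.*

*Proof.* Three rows of $Y$ have Frobenius norm below $\sqrt n$, which gives the first claim. The second is the standard net argument (Vershynin 2018, Sec. 4.4). The norm $\|Y\|$ is at most twice the maximum of $u^{\mathsf T}Yu'$ over a fixed set of at most $9^{3n}$ pairs of unit vectors, and Hoeffding's inequality gives $\mathbb P\{u^{\mathsf T}Yu'\ge t\}\le e^{-2t^2}$. Integrating the tail gives the third claim. □

The next lemma is deterministic. It can thus be applied to vectors that depend on $X$, such as $g^S$.

**Lemma 4.2** *Let $S\subseteq N$, $v\in\mathbb R^N$, $e=P^Sv-\bar v\mathbf 1$ and $\sigma=\|v-\bar v\mathbf 1\|/\sqrt n$. Write $|e|=(|e_l|)_{l\in N}$.*

(a) *The coordinates $e_l$ for which $P^S_l$ has row sum at least $n/4$ form a vector of norm at most $4Z\sigma$.*

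(b) *For any row $p$ with row sum $T$,*
$$p|e|\le\frac{16Z^2\operatorname{sp}(v)}T+\frac{4Z\sigma}{\sqrt T}\qquad\text{and}\qquad p|e|\le\frac{8Z\operatorname{sp}(v)}{\sqrt T}.$$

(c) *If all row sums are at least $(32Z)^2$, then (2) holds with $R=4$.*

*Proof.* (a) Let $Y_l$ and $T_l$ be the row of $Y$ and the row sum that correspond to $P_l^S$. Then $e_l=Y_l(v-\bar v\mathbf 1)/T_l$, and $\|Y\|\le Z\sqrt n$.

(b) The entries of $Y\mathbf 1$ are the row sums minus $n/2$, and $\|Y\mathbf 1\|\le Zn$. Hence at most $16Z^2$ row sums are below $n/4$. On the corresponding coordinates use $p_l\le1/T$ and $|e_l|\le\operatorname{sp}(v)$. On the others use (a) and $\|p\|\le T^{-1/2}$. This proves the first bound. The second follows from it when $T\ge64Z^2$, because $\sigma\le\operatorname{sp}(v)/2$, and is trivial otherwise.

(c) For $v=G^Sb$, equation (1) says that $v-b-\beta e$ is constant. Thus
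$$v_l-v_{l'}=b_l-b_{l'}+\beta(P^S_l-P^S_{l'})(b+\beta e)\le2\operatorname{sp}(b)+\tfrac12\operatorname{sp}(v).\qquad\square$$

Given $S$ and $i$, we henceforth write $g=g^S$, $e=P^Sg-\bar g\mathbf 1$ and $s=|S|/n$. We abbreviate $P_i^a$ to $p^a$, with raw row $x^a$ and row sum $T^a$. Since $g-\mathbf 1_S-\beta e$ is constant,
$$w_i^S=1-\beta+\beta p^0(S^c)+\beta p^1(S)-\beta^2(p^0-p^1)e. \tag{6}$$

### 4.2 Upper Bounds

Interchanging $P^0$ with $P^1$ and $S$ with $S^c$ replaces $g$ by a constant minus $g$. It preserves $w_i^S$ and the law of the ensemble. At the cost of a factor $2$, it therefore suffices to bound the probability that $w_i^S\le0$ and $T^0\le T^1$ for some $S$ and $i$. On that event, (6) and Lemma 4.2(b) give
$$1-\beta+p^0(S^c)+p^1(S)\le\frac{16Z\operatorname{sp}(g)}{\sqrt{T^0}}. \tag{7}$$

**Proposition 4.3** *For $1/2<\beta\le1$, $\ F_n^{\rm GCL}\le(CL/n)^n$.*

*Proof.* By (5) and Lemma 4.1, the probability that some row sum is below $(32Z)^2$ is at most
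$$2n\,\mathbb E(64Z')^{2n}/n!\le(C/n)^n.$$
Outside this event, $\operatorname{sp}(g)\le4$ and $T^0\ge1$.

Fix $S$, $i$ and the value $t=\lceil T^0\rceil\le n$. Let $Z'$ omit the two rows of state $i$, and put $z=200Z'$. The right-hand side of (7) is at most $z/\sqrt t$. Hence $\sqrt t\le zL$, and
$$x^0(S)\le t,\qquad x^0(S^c)\le z\sqrt t,\qquad x^1(S)\le zn/\sqrt t .$$
These three inequalities involve disjoint sets of entries. With $m=|S|$, their joint probability given $Z'$ is at most
$$\frac{t^m}{m!}\cdot\frac{(z\sqrt t)^{n-m}}{(n-m)!}\cdot\frac{(zn/\sqrt t)^m}{m!}\le\frac{(Cz\sqrt t)^n}{n!}\le\Big(\frac{Cz^2L}{n}\Big)^n .$$
Take expectations, and sum over the at most $n^22^n$ choices of $(S,i,t)$. □

**Proposition 4.4** *For $1/2<\beta\le2/3$, $\ F_n^{\rm GCL}\le(C/n^2)^n+(C\delta^3/n)^n$.*

*Proof.* Take $\lambda=0$ in (1), and put $\gamma=\bar g$. Then
$$0\le g\le3,\qquad \gamma\ge s>0,\qquad g=\mathbf 1_S+\beta\gamma\mathbf 1+\beta e.$$
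By (7), $T^0\le CZ^2$.

Let $g$ attain its maximum $M$ at $j$. By Lemma 3.2, $j\ne i$. Let $q=P^S_j$, with raw row $y$ and row sum $T$. We have
$$M\le1+\beta\{1-q(S^c)+\beta\gamma+\beta qe\},\qquad p^1g\ge\beta\gamma+\beta p^1e.$$
Substituting both in $1/\beta\le M-p^0(M\mathbf 1-g)-p^1g$ yields
$$\beta q(S^c)+\beta(1-\beta)\gamma+p^0(M\mathbf 1-g)\le(1+\beta-1/\beta)+q|e|+p^1|e|.$$

The term $1+\beta-1/\beta$ vanishes at $\beta=\varphi$ and is at most $4\delta$. In Lemma 4.2 with $v=g$ we have $\sigma^2\le3\gamma$. The first bound in part (b) and the arithmetic–geometric mean inequality then give $q|e|\le\gamma/18+CZ^2/T$, and likewise for $p^1$. Since $\beta(1-\beta)\ge2/9$, we conclude that
$$q(S^c)+\gamma+p^0(M\mathbf 1-g)\le C\max\Big\{\delta,\ \frac{Z^2}{T}+\frac{Z^2}{T^1}\Big\}. \tag{8}$$

Fix $S,i,j$, and let $Z'$ omit the three distinct rows $x^0,x^1,y$. Define
$$W=y(S^c)+s\,y(S)\le T\{q(S^c)+\gamma\}.$$
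As $s^{-s}$ is bounded, (5) gives $\mathbb P\{W\le zn\}\le(Cz)^n$ for all $z>0$. The same bound holds for $T^0$ and $T^1$.

*Case 1: the second term attains the maximum in (8).* Then $T^1W\le CZ^2(T+T^1)\le CZ^2n$, and so
$$\frac{T^0}n\cdot\frac{T^1}n\cdot\frac Wn\le\frac{C(Z')^4}{n^2}.$$
The three factors on the left and $Z'$ are mutually independent. Integrating the bound $(Cz)^n$ shows that each factor $U$ satisfies $\mathbb E\,U^{-(n-1)}\le nC^{n-1}$. By Markov's inequality with exponent $n-1$ and Lemma 4.1, this case has probability at most $(C/n^2)^n$.

*Case 2: $\delta$ attains the maximum in (8).* Then $T\le sn+nq(S^c)\le C\delta n$, and hence $W\le C\delta^2n$. This has probability at most $(C\delta^2)^n$.

Let $K=\{l:g_l>1\}$, so that $|K|\le\gamma n\le C\delta n$. Since $M\ge p^0g\ge1/\beta\ge3/2$, (8) gives $p^0(K^c)\le C\delta$. Consequently
$$x^0(K)+\delta^{-1}x^0(K^c)\le CT^0\le C(Z')^2 .$$
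For fixed $K$, and given $Z'$ and $y$, (5) bounds the probability of this inequality by $(C(Z')^2)^n\delta^{n-|K|}/n!$. Here $\delta^{-|K|}\le C^n$, because $\delta^{-\delta}$ is bounded. Taking expectations and summing over $K$, this case has probability at most $(C\delta^3/n)^n$.

Summing over $S,i,j$ completes the proof. □

### 4.3 Lower Bounds

**Proposition 4.5** *There is $\beta_1<1$ such that $F^{\rm I}_n\ge(cL/n)^n$ for $\beta_1\le\beta\le1$.*

*Proof.* Let $\kappa=1/100$ and $k=\lfloor\kappa^2L^2\rfloor$. Taking $\beta_1$ close to $1$ and $n$ large ensures that $\beta^2\ge3/4$ and that $k$ exceeds any prescribed absolute constant. Note that $1-\beta\le\kappa/\sqrt k$. Fix sets $K\subset S$ with $|K|=k$ and $|S|=m=\lfloor n/2\rfloor$, and a state $i\notin S$.

*The rows of state $i$.* Require their raw entries to satisfy the following bounds.

| | on $K$ | on $S\setminus K$ | on $S^c$ |
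|---|---|---|---|
| $x^0$ | $\ge1/2$ | $\le k/n$ | $\le\kappa\sqrt k/n$ |
| $x^1$ | $\le\kappa/\sqrt k$ | $\le\kappa/\sqrt k$ | $\ge1/2$ |

This has probability at least
$$(\kappa/2)^n(k/n)^m(\sqrt k/n)^{n-m}k^{-m/2}=\big(\kappa\sqrt k/(2n)\big)^n\ge(cL/n)^n.$$
It implies $T^0\ge k/2$, $T^1\ge n/4$ and, for $a=0,1$,
$$p^0(K)\ge\tfrac13,\qquad p^0(S^c)+p^1(S)\le\frac{4\kappa}{\sqrt k},\qquad p^a_i\le\frac4n,\qquad\|p^a\|\le\sqrt{2/k}. \tag{9}$$

*The other rows.* Require that their row sums be at least $n/4$, and that
$$P^1_l(S)\ge s+k^{-1/2}\ \ (l\in K),\qquad P^1_l(S)\ge s\ \ (l\in S\setminus K),\qquad P^0_l(S)\le s\ \ (l\ne i). \tag{10}$$
For a row $p=x/T$, the variable
$$T\{p(S)-s\}=(1-s)\sum_{l\in S}(x_l-\tfrac12)-s\sum_{l\in S^c}(x_l-\tfrac12)$$
is a sum of independent symmetric terms. So each condition of the second or third kind in (10) has probability $1/2$.

For a condition of the first kind, choose $\lceil n/(4k)\rceil$ disjoint blocks of size $k$ in $S$. It suffices that $\sum(x_l-1/2)\ge8\sqrt k$ on each block and that the remaining terms have a nonnegative sum. By the central limit theorem, this has probability at least $c_0^{n/k}/2$ for large $k$, with an absolute constant $c_0>0$.

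A row sum is below $n/4$ with probability at most $\exp(-n/8)$. For large $k$ this is less than half of each probability just found. Thus all requirements on the other rows hold with probability at least $(c_0/64)^n$.

Let $Z'$ omit the rows of state $i$. By Lemma 4.1, we lose at most half of the last probability by also requiring $Z'\le C_0$, for a suitable absolute constant $C_0$. For large $k$ all row sums then exceed $(32Z)^2$, so (2) holds with $R=4$.

*Marginal work.* Lemma 4.2(a) and $|e_i|\le4$ give $\|e\|\le C$. Because $g-\mathbf 1_S-\beta e$ is constant,
$$e_l=P^S_l(S)-s+\beta e'_l,\qquad\text{where } e'=P^Se-\bar e\mathbf 1 .$$
By Lemma 4.2(a) again, $(e'_l)_{l\ne i}$ has norm at most $C/\sqrt n$. Coordinate $i$ contributes $O(1/n)$ to $(p^0-p^1)e$. Hence (9) and (10) give
$$(p^0-p^1)e\ge\frac{1/3-4\kappa}{\sqrt k}-\frac C{\sqrt{kn}}.$$
Substituting in (6),
$$w_i^S\le\frac{5\kappa-\frac34(\frac13-4\kappa)+C/\sqrt n}{\sqrt k}\le-\frac1{10\sqrt n}.$$

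For $l\in S$ we have $P^1_l(S)\ge P^0_l(S)$, and both rows have norm at most $2/\sqrt n$. Thus $w_l^S\ge1-C/\sqrt n$. By Lemma 3.3 with $\varepsilon=1/4$, the conditional probability of nonindexability is at least $c^n$. □

**Proposition 4.6** *Let $1/2<\beta_0\le\beta_1<1$. There is $c=c(\beta_0,\beta_1)>0$ such that*
$$F_n^{\rm I}\ge\big(c\max\{n^{-2},\delta^3/n\}\big)^n,\qquad\beta_0\le\beta\le\beta_1 .$$

*Proof.* We apply Lemmas 3.3 and 3.4 with $R=1/(1-\beta_1)$, and use the notation of the latter. With probability at least $1/2$, all rows other than $p$ and $q$ have row sums at least $n/4$. Their transition probabilities are then at most $4/n$. We work on this event.

For $\zeta\in(0,1)$, a row gives mass at least $1-\zeta$ to $j$ if its $j$th raw entry is at least $1/2$ and its other raw entries are at most $\zeta/(2n)$. This has probability at least $(\zeta/(2n))^n$.

First take $S=\{j\}$, fix $\zeta$ with $\beta_0(1-\zeta)>1/2$, and require $p_j,q_j\ge1-\zeta$. By (4) with $\varepsilon=8/n$,
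$$w_i^S\le1-\frac{\beta_0(1-\zeta)}{1-\beta_0(1-\zeta)}+\frac Cn\le-c.$$
Lemma 3.3 gives $F_n^{\rm I}\ge(c/n^2)^n$.

It remains to treat $\delta\ge n^{-1/3}$. Take $\zeta=c_1\delta$, with $c_1$ a small constant, and take $|S'|=\lceil\zeta n\rceil$. Require $p_j\ge1-\zeta$. Require also that the raw entries of $q$ be at least $1/2$ on $S'$ and at most $\zeta^2/2$ elsewhere, which implies $q(S')\ge1-\zeta$. These requirements have probability at least $(\zeta^3/(4n))^n$. By (4) with $\varepsilon=5\zeta$,
$$w_i^S\le1-\beta-\beta^2+C\zeta\le-2\delta+C\zeta\le-\delta$$
if $c_1$ is small enough. Lemma 3.3 gives $F_n^{\rm I}\ge(c\delta^3/n)^n$. □

### 4.4 The Failure Probabilities

The four propositions combine into a single formula.

**Theorem 4.7** *For every $\beta_0\in(1/2,1]$ there are $c,C>0$ and $n_0$ such that, in the scaled-uniform ensemble, for all $n\ge n_0$ and $\beta\in[\beta_0,1]$,*
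$$(c\,\Phi)^n\le F_n^{\rm I}\le F_n^{\rm PCL}\le F_n^{\rm GCL}\le(C\,\Phi)^n,\qquad\text{where }\ \Phi=\frac1{n^2}+\frac{(\beta-\varphi)_+^3}{\sqrt n+(1-\beta)n}.$$

*Proof.* We may take $\beta_1\ge2/3$ in Proposition 4.5. For $\beta\ge2/3$, $\Phi$ is within constant factors of $L/n$. For $\beta\le\beta_1$, it is within constant factors of $\max\{n^{-2},\delta^3/n\}$. The upper bound now follows from Propositions 4.3 and 4.4, and the lower bound from Propositions 4.5 and 4.6. □

The upper bound holds for any reward law, since marginal work does not involve rewards. We have not optimized the constants, and the theorem makes no numerical prediction for the sizes $n\le7$ of the original experiment.

## 5. The Dirichlet Ensemble

We now fix $\theta>0$ and $\beta\in(1/2,1]$, on which constants may depend, and write
$$b=1/\beta\in[1,2),\qquad\rho=(1-b/2)^2.$$
A union bound over all $2^n$ active sets would lose the exact exponential rate. We will instead use the rewards to confine the optimal sets to a small family, and then bound the joint probability of the two inequalities in (3).

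### 5.1 Regularity of Most Rows

**Lemma 5.1** *For every $A>0$:*

(a) *there is $R$ such that the bandit is $R$-mixing, except with probability at most $e^{-An}$;*

(b) *for every $\varepsilon\in(0,1)$ there is $k$ such that, except with probability at most $e^{-An}$, each $v\in\mathbb R^N$ has at most $k$ rows $p$ with $|pv-\bar v|>\varepsilon\operatorname{sp}(v)$.*

*Proof.* (a) A row sum exceeds $Cn$ with probability at most $2^{\theta n}e^{-Cn/2}$. More than $n/3$ entries of a raw row fall below $t$ with probability at most $2^n\,\mathbb P\{x_1<t\}^{n/3}$. For large $C$ and small $t$, neither event occurs in any row, except with probability at most $e^{-An}$. Any two rows then share at least $n/3$ coordinates on which both are at least $t/(Cn)$. Take $R=3C/t$.

(b) For fixed $v\in[0,1]^N$, Bernstein's inequality applied to the sums $\sum_lx_l\{\pm(v_l-\bar v)-\varepsilon/2\}$ gives
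$$\mathbb P\{|pv-\bar v|>\varepsilon/2\}\le2e^{-cn}, \tag{11}$$
with $c=c(\varepsilon)>0$. So more than $k$ rows deviate in this way with probability at most $(4ne^{-cn})^k$. Take a union bound over a grid of mesh at most $\varepsilon/4$ in $[0,1]^N$, having at most $(4/\varepsilon+2)^n$ points, and choose $k$ large. A general $v$ is handled by scaling it to have range $[0,1]$ and rounding it to the grid. □

### 5.2 Deviations of a Pair of Rows

For $d\ge0$ and $D>1$, define
$$\psi(d,D)=\Big(1-\frac dD\Big)_++\frac{(1-d)_+^2}{4D(D-1)}.$$

**Lemma 5.2** *Let $p,p'$ be independent rows. Suppose that the coordinates of a fixed vector $v$ lie in an interval of length $D>1$, at distance at least $\varepsilon>0$ from its endpoints. Suppose also that all but $k$ of them lie in an interval of length one. Then, for $m\in\mathbb R$ and $d\ge0$,*
$$\mathbb P\{pv\ge m+d,\ p'v\le m\}\le(2D/\varepsilon)^{2\theta k}\,\psi(d,D)^{\theta(n-k)}.$$

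*Proof.* We start from a known Chernoff bound for Dirichlet means (cf. Ganesh and O'Connell 2000; Tiapkin et al. 2022). For $z>\max\{u,\max v\}$,
$$\mathbb P\{pv\ge u\}\le\mathbb E\exp\Big(\sum_l\frac{x_l(v_l-u)}{z-u}\Big)=\prod_l\Big(\frac{z-u}{z-v_l}\Big)^\theta. \tag{12}$$

We may choose the unit interval inside the longer one. After a translation, the two are $[0,1]\subset[-\ell,1+\tau]$, where $D=1+\ell+\tau$. Replacing $v$ by $\mathbf 1-v$ and exchanging $p$ with $p'$ preserves the form of the event, so we may assume $\ell\le\tau$. The event is empty unless $-\ell<m$ and $m+d<1+\tau$, which we also assume.

Let $\alpha\in[\tau,D-1]$. Apply (12) to $p$ and $v$ with $z=1+\alpha$, and to $p'$ and $-v$ with $z=\alpha$. The probability is then at most
$$\prod_l\Big(\frac{(1+\alpha-m-d)(\alpha+m)}{(1+\alpha-v_l)(\alpha+v_l)}\Big)^\theta .$$
Each fraction is at most $(2D/\varepsilon)^2$. When $v_l\in[0,1]$, it is also at most
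$$\Lambda_\alpha=\frac{(1+\alpha-m-d)(\alpha+m)}{\alpha(1+\alpha)} .$$

If $m\le0$, take $\alpha=\tau$. Since $(1+\tau-m)(\tau+m)\le\tau(1+\tau)$,
$$\Lambda_\tau\le1-\frac d{1+\tau-m}\le1-\frac dD\le\psi(d,D).$$
If $m>0$, take $\alpha=D-1$. Then
$$\Lambda_{D-1}=1-\frac dD+\frac{m(1-d-m)}{D(D-1)}\le\psi(d,D).\qquad\square$$

**Lemma 5.3** *For every $D>1$, $\ \psi(b,D)\,\psi(b(D-1),D)\le\rho$.*

*Proof.* Put $t=D-1$, $x=b/D$ and $y=bt/D$, so that $x+y=b$. If $x\ge1$ or $y\ge1$, the product vanishes. Otherwise it equals
$$\rho-\frac{(x-y)^2}4+(1-x)\frac{(1-bt)_+^2}{4Dt}.$$
Since $b\ge1$, we have $1-x\le t/D$ and $(1-bt)_+\le|1-t|$. So the last term is at most $(1-t)^2/(4D^2)\le(x-y)^2/4$. □

### 5.3 The Exact Exponential Rate

**Theorem 5.4** *In the Dirichlet$(\theta)$ ensemble, for fixed $\theta>0$ and $\beta\in(1/2,1]$:*

(a) $\displaystyle\lim_{n\to\infty}(F_n^{\rm I})^{1/n}=\lim_{n\to\infty}(F_n^{\rm PCL})^{1/n}=\Big(1-\frac1{2\beta}\Big)^{2\theta}$;

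(b) $\displaystyle\liminf_{n\to\infty}(F_n^{\rm GCL})^{1/n}>\Big(1-\frac1{2\beta}\Big)^{2\theta}$.

*Proof.* Fix $A>-\theta\log\rho$, and take $R$ from Lemma 5.1(a). Events of probability at most $e^{-An}$ do not affect any of the bounds below.

(a) *Upper bound.* Fix $\zeta>0$. Let $\varepsilon>0$ be small, take $k$ from Lemma 5.1(b), and put $\varepsilon'=2\varepsilon R(R+1)$. The probability that some interval of length $2\varepsilon'$ contains more than $\zeta n$ rewards is at most $(1+1/\varepsilon')2^n(4\varepsilon')^{\zeta n}$. This is below $e^{-An}$ for small $\varepsilon$. We condition on a reward vector with no such interval, and discard the exceptional events of Lemma 5.1.

Suppose that PCL-indexability fails. By Lemma 3.1, $w_i^S\le0$ for some $i$ and some $S$ that is optimal at a wage $\nu$. In particular $S\ne\emptyset,N$. The only optimal set is $\emptyset$ when $\nu>1$, and by (2) it is $N$ when $\nu<-R$. Hence $\nu\in[-R,1]$, and $\operatorname{sp}(f^S-\nu g^S)\le R(R+1)$.

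By Lemma 5.1(b), all but $k$ states satisfy $|\Delta_l(\nu)-(r_l-\nu)|\le\varepsilon'$. Apart from these $k$ exceptions, $S$ contains the states with $r_l>\nu+\varepsilon'$ and omits those with $r_l<\nu-\varepsilon'$. So $S$ belongs to a family of at most $(n+1)^{k+2}2^{\zeta n}$ sets, and this family depends only on the rewards.

Normalize $g=g^S$ so that $g=\mathbf 1_S+\beta(P^Sg-\bar g\mathbf 1)$. Then $g$ is within $R$ of $\mathbf 1_S$ in every coordinate, and within $\varepsilon R$ in all but $k$ coordinates. On the latter exceptional coordinates, let $v$ equal $g$ rounded to a multiple of $\varepsilon$. Elsewhere let $v=\mathbf 1_S$. Then $\max_l|g_l-v_l|\le\varepsilon R$ and $\operatorname{sp}(v)\le3R$. Lemma 3.2 provides distinct states $i,j,j'$ with
$$(P_i^0-P_i^1)v\ge b-2\varepsilon R,\qquad(P^S_j-P^S_{j'})v\ge b\{\operatorname{sp}(v)-1\}-6\varepsilon R. \tag{13}$$

There are at most $n^{O(1)}2^{\zeta n}$ possible tuples $(S,v,i,j,j')$. Fix one. The four rows in (13) are then independent. An inequality $(p-p')v\ge d$ implies $p'v\le m$ and $pv\ge m+d-\varepsilon$ for one of a bounded number of values $m\in\varepsilon\mathbb Z$. We can therefore apply Lemma 5.2 with $D=\max\{\operatorname{sp}(v),1+\rho\}+2\varepsilon$.

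- If $\operatorname{sp}(v)\le1+\rho$, use only the first inequality in (13), together with $\psi(b,1+\rho)\le\rho$.
- If $\operatorname{sp}(v)>1+\rho$, use both inequalities, whose right-hand sides exceed $\varepsilon$ when $\varepsilon$ is small, together with Lemma 5.3.

The function $\psi$ is uniformly continuous on bounded sets with $D\ge1+\rho$. In both cases, (13) thus has probability at most $C(\rho+\eta_\varepsilon)^{\theta n}$, uniformly over tuples, where $\eta_\varepsilon\downarrow0$ as $\varepsilon\to0$. It follows that
$$\limsup_n(F_n^{\rm PCL})^{1/n}\le2^\zeta(\rho+\eta_\varepsilon)^\theta .$$
Let $\varepsilon\to0$, and then $\zeta\to0$.

*Lower bound.* Use the notation of Lemma 3.4, with $S=\{j\}$. The entries $p_j$ and $q_j$ are independent Beta$(\theta,(n-1)\theta)$ variables. For fixed $0<a<a'<1$, their density gives
$$\mathbb P\{p_j,q_j\in[a,a']\}=(1-a)^{2\theta n+o(n)}. \tag{14}$$
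Take $a>1/(2\beta)$, close enough to $1/(2\beta)$ that $(1-a)^{2\theta}>e^{-A}$. Then $1-\beta a/(1-\beta a)<0$.

For any fixed $\varepsilon>0$, (11) shows that all other rows give mass at most $\varepsilon$ to $\{i,j\}$ with probability tending to one. These rows are independent of $p$ and $q$. Choose $\varepsilon$ small, and discard the event that $R$-mixing fails. By Lemma 3.4, the hypotheses of Lemma 3.3 hold, with $w_i^S\le-c$, on an event of probability $(1-a)^{2\theta n+o(n)}$. As $|S|=1$, that lemma gives
$$\liminf_n(F_n^{\rm I})^{1/n}\ge(1-a)^{2\theta}(1-2\varepsilon).$$
Let $\varepsilon\to0$, and then $a\downarrow1/(2\beta)$.

(b) We now let the active set depend on the row $p$. Fix $a'\in(1/(2\beta),1)$ and a small $s>0$. Let $\hat p$ be $p$ conditioned on $N\setminus\{j\}$. It is a Dirichlet vector independent of $p_j$. Let $S'$ consist of the $\lfloor sn\rfloor$ states outside $\{i,j\}$ on which $\hat p$ is largest, and put $S=S'\cup\{j\}$.

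Let $t_s$ be the upper $s$-quantile of the Gamma$(\theta,1)$ law. By the law of large numbers, $\hat p(S')\ge st_s/(2\theta)$ with probability tending to one. By (11), also with probability tending to one, all rows other than $p$ and $q$ give mass at most $2s$ to $S\cup\{i\}$. The intersection of these two events is independent of $(p_j,q_j)$.

If in addition $p_j,q_j\in[a,a']$ and the bandit is $R$-mixing, then (4) gives
$$w_i^S\le1-\frac{\beta a}{1-\beta a}-s\Big\{\frac{\beta(1-a')t_s}{2\theta}-2C\Big\}.$$
Since $t_s\to\infty$ as $s\to0$, we can fix $s$ so that the term in braces is positive. The right-hand side is then negative for some $a<1/(2\beta)$. By (14),
$$\liminf_n(F_n^{\rm GCL})^{1/n}\ge(1-a)^{2\theta}>\rho^\theta.\qquad\square$$

Thus, in the Dirichlet ensemble, partial conservation laws certify indexability with the best possible exponential error rate, while generalized conservation laws do not. We have not determined the exact rate in part (b).

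## References

Akbarzadeh, N., A. Mahajan. 2022. Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index. *Adv. in Appl. Probab.* **54** 1164–1192. arXiv:2008.06111.

Ganesh, A. J., N. O'Connell. 2000. A large-deviation principle for Dirichlet posteriors. *Bernoulli* **6** 1021–1034.

Gast, N., B. Gaujal, K. Khun. 2023. Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Methods Oper. Res.* **97** 391–436. arXiv:2203.05207.

Gast, N., B. Gaujal, C. Yan. 2020. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

Niño-Mora, J. 2001. Restless bandits, partial conservation laws and indexability. *Adv. in Appl. Probab.* **33** 76–98.

Niño-Mora, J. 2002. Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. *Math. Program.* **93** 361–413.

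Niño-Mora, J. 2007. Characterization and computation of restless bandit marginal productivity indices. Working Paper 07-43, Statistics and Econometrics Series 11, Univ. Carlos III de Madrid.

Tiapkin, D., D. Belomestny, E. Moulines, A. Naumov, S. Samsonov, Y. Tang, M. Valko, P. Ménard. 2022. From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. *Proceedings of the 39th International Conference on Machine Learning*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press, Cambridge, UK.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.
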